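# The Volume of Sparse Random Convex Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of points of $[-1,1]^N$ that satisfy $\alpha N$ random convex constraints, each involving a bounded number of coordinates. The basic example is the version space of a perceptron trained on sparse data. Talagrand asked whether the volume of this set has a deterministic exponential rate, and for the value of the rate. We prove that it does, at every density $\alpha$, and that the rate is the zero-temperature limit of the Bethe formula. The only assumption is the strict form of a local consistency condition whose non-strict form is necessary for feasibility. Strictness cannot be dropped: we give a counterexample to the unrestricted statement. As applications, we show that the maximal margin of such systems converges, and that exact feasibility has a sharp threshold in $\alpha$ for all but countably many margins. For the perceptron with $p$-sparse sign patterns, the rate exists at every margin except $p-2$, where it can fail to exist.

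## 1 Introduction

A basic question about a learning model is how much of its parameter space fits a given sample. For the perceptron with dense random patterns, the answer was predicted by Gardner (1988) and proved by Shcherbina and Tirozzi (2003). When each example has only $p$ non-zero features, the parameters that fit the sample form a set of the type
$$
P_N=\{x\in[-1,1]^N:\ x_{\partial a}\in C_a\ \text{ for every constraint } a\}.
$$
There are about $\alpha N$ constraints, each $\partial a$ is a random $p$-tuple of coordinates, and the $C_a$ are independent copies of a random convex set $C\subseteq\mathbb R^p$. The perceptron with margin $\kappa$ corresponds to $C=\{x:g\cdot x\ge\kappa\}$. Talagrand (2011, Research Problem 6.7.1) asked whether $N^{-1}\log\operatorname{vol}(P_N)$ concentrates at a constant, and for its value. Biswas, Chen and Sen (2024, Section 2.1.1) record the problem as open.

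The standard approach replaces each constraint by a penalty of strength $\beta$, lets $N\to\infty$, and then lets $\beta\to\infty$. This gives only an upper bound. The penalised model does not notice $o(N)$ violated constraints, whereas a single constraint can make $P_N$ empty. In general there is also no point known in advance to be feasible, towards which an approximate solution could be moved.

**Contributions.** Call an interval $I$ *consistent* if, almost surely, any value in $I$ for any one coordinate can be completed to a point of $C\cap I^p$. Call it *strictly consistent* if this point can be taken in the interior of $C$. Neither condition involves $\alpha$. Theorem 2 gives the following answer to Talagrand's question.

- If there is a strictly consistent interval, the rate exists for every $\alpha$ and equals the limit of the penalised Bethe formula.
- If there is no consistent interval, $P_N$ is empty with high probability for every $\alpha>0$.
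- In the remaining borderline case, the rate need not exist.

In a family of constraints indexed by a margin, at most one margin is borderline. We use this to prove convergence of the maximal margin, with no consistency assumption, and to obtain sharp thresholds for exact feasibility.

The proof uses convexity to average solutions that fail in different places. Averaging over nearly acyclic subsystems shows that every small subsystem can be solved with uniform slack. Averaging repairs made on nested neighbourhoods of the violated constraints then turns approximate solutions into exact ones, at a negligible cost in volume.

**Related works and comparisons.** Talagrand (2011, Section 6.7) developed the cavity method for Lipschitz convex penalties, leaving open the uniqueness of its fixed point. Biswas, Chen and Sen (2023) solved the model with quadratic penalties. Biswas, Chen and Sen (2024) treat general penalties at high temperature, and at all temperatures when $\alpha p(p-1)\le1$. In the latter regime they also find the volume for the continuous hard-core model. Márquez-Carreras, Rovira and Tindel (2006) study a diluted perceptron at small density. Recent results at all densities concern penalised models, either with dense patterns (Camilli, Contucci and Mingione, 2026) or with Ising spins (OpenAI, 2026; Panchenko, 2026). Our theorem concerns hard constraints, at all densities.

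The closest work on thresholds is Gamarnik (2004). For sparse random linear constraints, he finds a critical density above which the system is far from feasible, and below which it is feasible *or almost feasible*. The interpolation method leaves the same gap for discrete problems (Bayati, Gamarnik and Tetali, 2013). Corollary 8 gives a threshold for exact feasibility.

Our consistency condition is a form of arc consistency (Mackworth, 1977). Spreading an error over disjoint layers is familiar from the shifting technique of Baker (1994).

**Outline.** Section 2 states and proves the main theorem, and discusses its assumption. Section 3 applies it to maximal margins and to the sparse perceptron, which also supplies the counterexample. Appendix A identifies the free energy of the penalised model.

## 2 Volume of the solution set

Fix $p\ge2$ and $\alpha>0$, and put $K=[-1,1]$. Let $\eta\propto e^{-V(x)}dx$ be a probability measure on $K$, where $V\in\mathcal C^2(\mathbb R)$ is convex. The choice $V=0$ gives normalised volume. Let $C$ be a random closed convex subset of $\mathbb R^p$.

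The system has $N$ variables and a Poisson$(\alpha N)$ number of independent constraints. A constraint $a$ consists of a uniform ordered tuple $\partial a$ of $p$ distinct variables and an independent copy $C_a$ of $C$. We study
$$Z_N=\eta^{\otimes N}(P_N).$$
Since the tuples are in random order, we may assume that the law of $C$ is invariant under permutations of the coordinates. If $C$ misses $K^p$ with positive probability, then $P_N$ is empty with high probability, and we set the rate $s$ below to $-\infty$. We assume from now on that $C$ meets $K^p$.

**Preliminaries.** "With high probability" means with probability tending to one as $N\to\infty$. The *incidence graph* joins each constraint to its $p$ variables, and trees and cycles refer to this graph.

Let $h_C$ be the support function of $C$. The *slack* is the rescaled and truncated signed distance
$$
\sigma_C(x)=\min\Big\{1,\ \frac1{2\sqrt p}\inf_{|u|=1}\big(h_C(u)-u\cdot x\big)\Big\}.
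$$
It is concave, and $|\sigma_C|\le1$ on $K^p$. It is non-negative exactly on $C$, and positive exactly on the interior of $C$. We write $\sigma_a(x)=\sigma_{C_a}(x_{\partial a})$. Steiner's formula and the monotonicity of surface area, applied to the intersection of $C$ with the ball of radius $4\sqrt p$, give a constant $c_0=c_0(p,V)$ such that
$$
\eta^{\otimes p}\{|\sigma_C|\le\delta\}\le c_0\delta,\qquad 0<\delta<1. \tag{1}
$$

Finally, let $\Phi(x)_i=(1-t_i)x_i+t_iw_i$, with $w\in K^N$ and $t_i\in[0,1)$. Coordinate $i$ moves by at most $2t_i$, and $e^{-t}\ge1-t$. A change of variables therefore gives, for measurable $Y\subseteq K^N$,
$$
\eta^{\otimes N}(\Phi(Y))\ge\eta^{\otimes N}(Y)\prod_i(1-t_i)^{\vartheta},\qquad \vartheta:=1+2\max_K|V'|. \tag{2}
$$

### 2.1 The penalised model and the main result

For $\beta>0$, put $U_a(x)=\beta\operatorname{dist}(x_{\partial a},C_a)^2$ and $\eta_\beta(dx)=e^{-x^2/(2\beta)}\eta(dx)$, and define
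$$
Z_{N,\beta}=\int e^{-\sum_aU_a}\,d\eta_\beta^{\otimes N}.
$$
Let $Q$ be a law on probability measures on $K$. Independently, take $D\sim\mathrm{Poisson}(\alpha p)$, copies $U,U_1,U_2,\dots$ of $\beta\operatorname{dist}(\cdot,C)^2$, and measures $\mu_j,\mu_{aj}$ with law $Q$. Set
$$
F(x)=\prod_{a=1}^D\int e^{-U_a(x,z_2,\dots,z_p)}\prod_{j=2}^p\mu_{aj}(dz_j).
$$
The *cavity operator* sends $Q$ to the law $T_\beta(Q)$ of the measure $F\eta_\beta/\int F\,d\eta_\beta$. The *Bethe functional* is
$$
\mathcal B_\beta(Q)=\mathbb E\log\int F\,d\eta_\beta-\alpha(p-1)\,\mathbb E\log\int e^{-U}\,d(\mu_1\otimes\dots\otimes\mu_p).
$$

**Proposition 1.** *The operator $T_\beta$ has a unique fixed point $Q_\beta$, and $N^{-1}\log Z_{N,\beta}\to s_\beta:=\mathcal B_\beta(Q_\beta)$ in $L^2$.*

The proof is in Appendix A. For $\beta'\ge\beta$ we have $Z_{N,\beta'}\le e^{N/(2\beta)}Z_{N,\beta}$, and so $s_{\beta'}\le s_\beta+1/(2\beta)$. Hence the following limit exists:
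$$
s:=\lim_{\beta\to\infty}\mathcal B_\beta(Q_\beta)\in[-\infty,0]. \tag{3}
$$

**Definition (Consistency).** A non-empty closed interval $I\subseteq K$, possibly a single point, is *consistent* if, almost surely, for every $j\le p$ and $t\in I$ there is $x\in C\cap I^p$ with $x_j=t$. It is *strictly consistent* if $x$ can always be chosen in the interior of $C$.

**Theorem 2.** *Let $p\ge2$ and $\alpha>0$, and let $s$ be given by (3).*

1. *For every law of $C$ and every $s'>s$, we have $Z_N\le e^{s'N}$ with high probability.*
2. *If there is a strictly consistent interval, then $N^{-1}\log Z_N\to s$ in probability in $[-\infty,0]$.*
3. *If there is no consistent interval, then $s=-\infty$ and $P_N$ is empty with high probability.*
4. *If $\alpha p(p-1)<1$ and $V=0$, there is a law of $C$ for which $N^{-1}\log Z_N$ has no deterministic limit in probability in $[-\infty,0]$.*

Part 1 follows from Proposition 1 and the bound $Z_N\le e^{N/(2\beta)}Z_{N,\beta}$. Part 2 is proved in Sections 2.2 and 2.3, part 3 in Section 2.4, and part 4 in Section 3.2.

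*Remark 1 (Fixed number of constraints).* Parts 1–3 also hold with exactly $\lfloor\alpha N\rfloor$ constraints. Adding constraints shrinks $P_N$, and a Poisson$(\alpha N)$ variable lies on either side of $\lfloor\alpha N\rfloor$ with probability tending to $1/2$.

### 2.2 Small subsystems

For a consistent interval $I$, define
$$
r(C)=\min_{j\le p}\ \min_{t\in I}\ \max\{\sigma_C(x):x\in I^p,\ x_j=t\}\ \ge0.
$$
The inner maximum is concave in $t$, so its minimum is attained at an endpoint of $I$. Thus $r(C)>0$ almost surely when $I$ is strictly consistent.

**Lemma 3.** *Let $I$ be consistent, and let $A$ be a set of constraints each of whose components has at most one cycle. Then some $y\in I^N$ satisfies $\sigma_a(y)\ge r(C_a)$ for all $a\in A$.*

*Proof.* The sets $C_a'=\{x\in I^p:\sigma_{C_a}(x)\ge r(C_a)\}$ are compact and convex, and project onto $I$ in every coordinate. On a tree, assign one variable arbitrarily in $I$ and extend outwards, one constraint at a time.

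Now consider a cycle $v_1,a_1,\dots,v_k,a_k$, with indices modulo $k$. Let $R_l\subseteq I^2$ be the projection of $C'_{a_l}$ on $(v_l,v_{l+1})$. The correspondence
$$x\mapsto\{y\in I^k:(x_l,y_{l+1})\in R_l\text{ for all }l\}$$
on $I^k$ has a closed graph and non-empty convex values. By Kakutani's theorem it has a fixed point. Complete this point inside each $C'_{a_l}$, and extend along the attached trees. ∎

Until the end of Section 2.3, $I$ is strictly consistent. Put $\Gamma=\max\{1,2\alpha p^2e^p\}$, and fix $\rho\in(0,1]$ such that
$$
\theta:=\mathbb P(r(C)<\rho)\le\frac1{2e\Gamma}.
$$
In particular, $\theta\alpha p^2<1$. Call a constraint *thin* if $r(C_a)<\rho$, and *thick* otherwise.

The components formed by the thin constraints partition the variables into *blocks*, singletons included. For a block $B$, let $X_B\subseteq K^B$ be the solution set of its thin constraints, and put $X=\prod_BX_B$. The set $X$ is convex. It is also preserved when the coordinates of one point are replaced, on a union of blocks, by those of another point of $X$.

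The *excess* of a set $A$ of constraints is $\operatorname{ex}(A)=(p-1)|A|-|\bigcup_{a\in A}\partial a|$. This is the number of edges of its incidence graph minus the number of nodes.

**Lemma 4.** *For every $\gamma\in(0,1)$ there is $\varepsilon_0>0$ such that, with high probability, every set $A$ of constraints containing $k\le\varepsilon_0N$ thick ones satisfies $\operatorname{ex}(A)\le\gamma k$.*

*Proof.* Consider sets of $m\ge1$ constraints, $k$ of them thick, with excess at least $j\ge0$. Such a set spans $v\le(p-1)m-j$ variables, and $v\le N$. For a given $v$, the expected number of these sets is at most
$$
\binom Nv\frac{\big(\alpha N(v/N)^p\big)^m\theta^{m-k}}{k!\,(m-k)!}
\le e^v\Big(\frac{2e\alpha v}m\Big)^m\Big(\frac vN\Big)^{(p-1)m-v}\theta^{m-k}.
$$
There are at most $pm\le p^m$ values of $v$, so the expected total is at most
$$
\Gamma^m\theta^{m-k}(pm/N)^j. \tag{4}
$$
Take $j=\lfloor\gamma k\rfloor+1$. Since $m^j\le j^je^m$, the sum of (4) over $m\ge k$ is at most $2(e\Gamma)^k(pj/N)^j$. Each $j$ arises from at most $1+1/\gamma$ values of $k$, all smaller than $j/\gamma$. The probability that the conclusion fails is therefore at most
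$$
2(1+1/\gamma)\sum_{1\le j\le\varepsilon_0N+1}\Big(\frac{(e\Gamma)^{1/\gamma}pj}{N}\Big)^j .
$$
For small $\varepsilon_0$ and large $N$, the $j$th term is at most $2^{-j}$. Each term tends to zero, so the sum does too. ∎

**Lemma 5.** *There is $\varepsilon_0>0$ such that, with high probability, the following holds. For every set $S$ of at most $\varepsilon_0N$ thick constraints, some $y\in X$ satisfies $\sigma_a(y)\ge\rho/2$ for all $a\in S$.*

*Proof.* Apply Lemma 4 with $\gamma=\rho/(4p)$. Consider the incidence graph of $S$ together with all thin constraints. Give weight $1$ to the edges of thin constraints, and weight $1-\gamma$ to the others.

We claim that the weight of any edge set $E$ is at most the number $n(E)$ of nodes it touches. Let $A$ be the set of constraints it touches, and suppose that $k$ of them are thick. Adding a missing edge of a constraint in $A$ adds at most one node. Hence $|E|-n(E)\le\operatorname{ex}(A)\le\gamma k$. The weight of $E$ is at most $|E|-\gamma k$, which proves the claim.

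By the max-flow min-cut theorem, the weight of each edge can be divided between its endpoints so that every node receives at most one. This is a fractional matching between edges and nodes. The bipartite matching polytope is integral, so there is a random matching that covers each edge with probability equal to its weight. The covered edges are assigned to distinct endpoints, so each of their components has at most one cycle.

Keep the constraints whose $p$ edges are all covered. Every thin constraint is kept, and each $a\in S$ is kept with probability at least $1-p\gamma$. Solve the kept constraints by Lemma 3, and let $y$ be the mean of the solution over the random matching. Then $y\in X$, and concavity gives $\sigma_a(y)\ge(1-p\gamma)\rho-p\gamma\ge\rho/2$ for $a\in S$. ∎

### 2.3 From approximate to exact solutions

For a set $S$ of constraints, let $W(S)$ be the union of the blocks that it meets. Let $S^+\supseteq S$ be the set of all constraints that meet $W(S)$. Put $n_a=|W(\{a\})|+|\{a\}^+|$.

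The exploration of a block is dominated by a branching process in which each variable has Poisson$(\theta\alpha p)$ constraints, each with $p-1$ new variables. This process is subcritical, so its size has exponential tails. Given the thin constraints, the number of thick ones that meet a set $W$ is dominated by a Poisson$(\alpha p|W|)$ variable. By the Mecke formula, it follows that $\mathbb E\sum_an_a^2=O(N)$. The event
$$
\mathcal G=\Big\{\sum_an_a^2\le\Lambda N\Big\}
$$
therefore has probability arbitrarily close to one for large $\Lambda$, uniformly in $N$. On $\mathcal G$ there are at most $\Lambda N$ constraints, and the Cauchy–Schwarz inequality gives
$$
|W(S)|+|S^+|\le\sqrt{\Lambda N|S|}\qquad\text{for every }S. \tag{5}
$$

**Lemma 6.** *Fix $\Lambda$, and suppose that $s>-\infty$.*

*(a) For all $\varepsilon,b>0$ there is $\delta\in(0,1)$ such that, on $\mathcal G$,*
$$\eta^{\otimes N}\{x:|\sigma_a(x)|\le\delta\text{ for at least }\varepsilon N\text{ constraints }a\}\le e^{-bN}.$$

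*(b) Let $\varepsilon,\zeta\in(0,1)$. On $\mathcal G$, outside an event of vanishing probability, one can delete at most $\varepsilon N$ constraints so that the solution set of the others has measure at least $e^{(s-\zeta)N}$.*

*Proof.* (a) Choose $n$ with $\Lambda/n^2\le\varepsilon/2$. Among any $\varepsilon N$ constraints, at least $\varepsilon N/2$ have $n_a\le n$. A greedy choice finds at least $\varepsilon N/(2n)$ of these with pairwise disjoint tuples. By (1) and a union bound, the measure in question is at most $2^{\Lambda N}(c_0\delta)^{\varepsilon N/(2n)}$ when $c_0\delta\le1$. Take $\delta$ small.

(b) Decrease $\varepsilon$ so that, on $\mathcal G$, there are at most $e^{\zeta N/4}$ sets of at most $\varepsilon N$ constraints. Take $\delta$ from (a), applied with $\varepsilon/2$ and $b=|s|+2$. Choose $\beta$ such that $\beta\delta^2\varepsilon/2\ge b$ and $s_\beta\ge s-\zeta/4$.

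A point that violates more than $\varepsilon N$ constraints either lies in the set from (a), or has $\sigma_a<-\delta$ for at least $\varepsilon N/2$ constraints. In the second case $\sum_aU_a\ge bN$. Such points therefore contribute at most $2e^{-bN}$ to $Z_{N,\beta}$.

With high probability, $Z_{N,\beta}\ge e^{(s-\zeta/2)N}$. For large $N$, the points that violate at most $\varepsilon N$ constraints then have measure at least $e^{(s-3\zeta/4)N}$. Partition them according to their set of violated constraints, and take the largest class. ∎

We also need to control the cost of enforcing thin constraints. Put $\ell_B=-\log\eta^{\otimes B}(X_B)$.

**Lemma 7.** *Suppose that $s>-\infty$. For every $\zeta>0$ there is $R$ such that*
$$
\limsup_{N\to\infty}\ \mathbb P\Big(\sum_B\ell_B\mathbf 1\{\ell_B>R\}>\zeta N\Big)\le\zeta .
$$

*Proof.* Given the incidence graph of the thin constraints, the law of $\ell_B$ depends only on the shape of $B$.

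Consider first the blocks that contain a cycle. By (4) with $k=j=0$, their expected total number of constraints is at most $\sum_mm(\Gamma\theta)^m<\infty$. By Lemma 4 with $k=0$, with high probability each has only one cycle. Lemma 3 then provides a point with positive slack in all its thin constraints, so $\ell_B<\infty$ almost surely. The total contribution of these blocks is thus bounded in probability.

Next, let $\tau$ be a tree shape with $k$ constraints and $v=1+(p-1)k$ variables, and let $N_\tau$ count the blocks of this shape. For $v\le N$, let $\pi_v$ be the probability that a random tuple meets a given set of $v$ variables. Writing $(N)_v$ for the falling factorial, we have
$$
\frac{\mathbb EN_\tau}N=q_\tau\,\frac{(N)_v}{N^v}\Big(\frac{N^p}{(N)_p}\Big)^ke^{\theta\alpha(pv-N\pi_v)},
\qquad q_\tau:=\frac{(\theta\alpha\,p!)^ke^{-\theta\alpha pv}}{|\operatorname{Aut}\tau|}.
$$
This tends to $q_\tau$. Moreover, $(N)_v/N^v\le e^{-v(v-1)/(2N)}$, $k\le N$, and $pv-N\pi_v\le p^2v^2/(2N)$. Since $\theta\alpha p^2<1$, we obtain $\mathbb EN_\tau\le c_1q_\tau N$ for all $\tau$ and $N$, with $c_1=c_1(p)$.

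Let $\ell_\tau$ have the law of $\ell_B$ for shape $\tau$. Define $\ell_{\tau,\beta}$ in the same way, with $e^{-\sum U_a}$ in place of the indicator of $X_B$. Dropping all penalties other than those of thin constraints in tree blocks increases $Z_{N,\beta}$, as does replacing $\eta_\beta$ by $\eta$. Fatou's lemma therefore gives $\sum_\tau q_\tau\mathbb E\ell_{\tau,\beta}\le-s_\beta$. By monotone convergence as $\beta\to\infty$,
$$\sum_\tau q_\tau\mathbb E\ell_\tau\le-s<\infty.$$
The expected contribution of the tree blocks, divided by $N$, is at most $c_1\sum_\tau q_\tau\mathbb E[\ell_\tau\mathbf 1\{\ell_\tau>R\}]$. This tends to zero as $R\to\infty$, and Markov's inequality concludes the proof. ∎

*Proof of Theorem 2, part 2.* By part 1, we may assume that $s>-\infty$, and only the lower bound remains. Fix $\zeta\in(0,1)$, and choose constants in the following order.

- Take $\varepsilon_0$ from Lemma 5, $R$ from Lemma 7, and $\Lambda$ such that $\mathbb P(\mathcal G)\ge1-\zeta$.
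- Take $\delta$ from Lemma 6(a), applied with $\varepsilon_0$ and $b=|s|+4$.
- Take $t\in(0,1)$ with $(1-t)^\vartheta\ge e^{-\zeta}$. Put $r_0=t\delta\rho/8$ and $L=\lceil1/r_0\rceil$.

For a set $S$ of constraints, define $S_0=S^+$ and $S_{j+1}=S_j^+$. By iterating (5), we can finally choose $\varepsilon>0$ such that, on $\mathcal G$, the bound $|S|\le\varepsilon N$ implies
$$
|S_{L-1}|\le\varepsilon_0N,\qquad R\,|W(S)|\le\zeta N,\qquad \vartheta\log(L+1)\,|W(S_{L-1})|\le\zeta N. \tag{6}
$$
With probability at least $1-2\zeta-o(1)$, the event $\mathcal G$ holds, the conclusions of Lemmas 5 and 6(b) hold, and the sum in Lemma 7 is at most $\zeta N$. We work on this event, and let $S$ be the deleted set from Lemma 6(b).

*Step 1: enforcing the thin constraints.* Let
$$Y_0=\{x\in X:\sigma_a(x)\ge0\text{ for all }a\notin S_0\}.$$
No constraint outside $S_0$ meets $W(S)$. Hence $Y_0$ is the product of $\prod_{B\subseteq W(S)}X_B$ with the solution set of these constraints in the other coordinates. The latter has measure at least $e^{(s-\zeta)N}$, because $S\subseteq S_0$. Moreover,
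$$\sum_{B\subseteq W(S)}\ell_B\le R|W(S)|+\zeta N\le2\zeta N.$$
Therefore $\eta^{\otimes N}(Y_0)\ge e^{(s-3\zeta)N}>e^{-bN}$.

*Step 2: creating slack.* By Lemma 6(a), some $x^\circ\in Y_0$ has $|\sigma_a(x^\circ)|\le\delta$ for fewer than $\varepsilon_0N$ constraints. Apply Lemma 5 to the thick ones among them, obtaining $y\in X$. Put $z=(1-\delta/4)x^\circ+(\delta/4)y\in X$.

Let $a\notin S_0$ be thick. If $0\le\sigma_a(x^\circ)\le\delta$, then $\sigma_a(z)\ge\delta\rho/8$. Otherwise, $\sigma_a(z)\ge3\delta/4-\delta/4\ge\delta\rho/8$. Consequently, on the set $Y_1=(1-t)Y_0+tz\subseteq X$,
$$
\sigma_a\ge r_0\qquad\text{for every thick }a\notin S_0. \tag{7}
$$
By (2), $\eta^{\otimes N}(Y_1)\ge e^{(s-4\zeta)N}$.

*Step 3: averaging the repairs.* For $0\le j<L$, Lemma 5 and (6) give $y^j\in X$ with $\sigma_a(y^j)\ge\rho/2\ge r_0$ for every thick $a\in S_j$. For $x\in Y_1$, let $x^j\in X$ agree with $y^j$ on $W(S_j)$ and with $x$ elsewhere.

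A thick constraint in $S_j$ sees only coordinates of $y^j$. A thick constraint outside $S_{j+1}$ sees only coordinates of $x$, and (7) applies to it. So a thick constraint can have slack below $r_0$ at $x^j$ only if it lies in $S_{j+1}\setminus S_j$. At $x$ itself, this can happen only if it lies in $S_0$. These $L+1$ sets are disjoint. By concavity, the point
$$
\Phi(x)=\frac{x+x^0+\dots+x^{L-1}}{L+1}\in X
$$
satisfies $\sigma_a(\Phi(x))\ge(Lr_0-1)/(L+1)\ge0$ for every thick $a$. Thus $\Phi(Y_1)\subseteq P_N$.

The map $\Phi$ has the form required in (2), with $1-t_i\ge1/(L+1)$ for all $i$, and $t_i=0$ outside $W(S_{L-1})$. By (6), $Z_N\ge e^{(s-5\zeta)N}$. Since $\zeta$ was arbitrary, the proof is complete. ∎

### 2.4 On the assumptions

We now show that consistency is necessary. Without it, the system already fails on a finite tree.

*Proof of Theorem 2, part 3.* Put $I_0=K$ and
$$
I_{n+1}=\{t\in I_n:\ C\text{ meets }\{t\}\times I_n^{p-1}\text{ almost surely}\}.
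$$
These are nested closed intervals. Suppose that none is empty, and let $I$ be their intersection. By compactness, $C$ almost surely meets $\{t\}\times I^{p-1}$ for both endpoints $t$ of $I$. By convexity and symmetry, $I$ is then consistent. Hence some $I_n$ is empty.

Say that a set $J\subseteq K$ is *excluded* if there is a finite rooted tree of independent constraints which, with positive probability, has no solution with root value in $J$. Finite unions of excluded sets are excluded, by joining trees at the root.

We show by induction that every compact subset of $K\setminus I_n$ is excluded. This is trivial for $n=0$. For the inductive step, it suffices to exclude a neighbourhood of each $t\in I_n\setminus I_{n+1}$. For some $\delta>0$, with positive probability $C$ misses
$$[t-\delta,t+\delta]\times(I_n+[-\delta,\delta])^{p-1}.$$
Take one constraint at the root. To each of its other variables attach a tree that excludes $K\setminus(I_n+(-\delta,\delta))$. The resulting tree excludes $K\cap[t-\delta,t+\delta]$.

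It follows that $K$ is excluded, so some finite tree $\tau$ is infeasible with positive probability. The number of components of shape $\tau$ in the full system, divided by $N$, converges in mean to a constant $q>0$. Hence $P_N$ is empty with high probability. Keeping only these components gives $s_\beta\le q\,\mathbb E\log\int e^{-\sum_{a\in\tau}U_a}d\eta^{\otimes\tau}$, which tends to $-\infty$. ∎

*Remark 2 (Common interior points).* If $(c,\dots,c)$ is almost surely an interior point of $C$ for some $c\in K$, then $\{c\}$ is strictly consistent. No bound on its distance to the boundary of $C$ is needed. Intervals of positive length cover systems whose constraints have no common point, such as the perceptron with positive margin.

## 3 Applications to learning with sparse data

### 3.1 Maximal margins and feasibility thresholds

Let $\varphi:\mathbb R^p\to\mathbb R$ be a random concave function, bounded on $K^p$ by a deterministic constant. Give each constraint an independent copy $\varphi_a$, and define the *maximal margin*
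$$
\kappa_N=\max_{x\in K^N}\min_a\varphi_a(x_{\partial a}).
$$
Let $s(\alpha,\kappa)$ be the rate (3) for $C^\kappa=\{\varphi\ge\kappa\}$. It is non-increasing in $\kappa$. Put
$$
\kappa_{\rm loc}=\sup\{\kappa:C^\kappa\text{ has a consistent interval}\},\qquad
\kappa_\star(\alpha)=\sup\{\kappa:s(\alpha,\kappa)>-\infty\}.
$$

**Corollary 8.** *For every $\alpha>0$ and $\kappa\neq\kappa_{\rm loc}$, the system with constraints $C^\kappa$ satisfies $N^{-1}\log Z_N\to s(\alpha,\kappa)$ in probability. For every $\alpha>0$, we have $\kappa_N\to\kappa_\star(\alpha)$ in probability.*

*For all but countably many $\kappa$, there is $\alpha_c(\kappa)\in[0,\infty]$ such that, with high probability, the system is feasible if $\alpha<\alpha_c(\kappa)$ and infeasible if $\alpha>\alpha_c(\kappa)$.*

*Proof.* Since $\varphi$ is continuous, an interval that is consistent at one margin is strictly consistent at every smaller margin. Theorem 2 gives the first claim, and shows that $\kappa_\star\le\kappa_{\rm loc}$. In particular, the system is feasible with high probability when $\kappa<\kappa_\star$.

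Now let $\kappa>\kappa'>\kappa_\star$. If $x$ is feasible at margin $\kappa$, then all of $(1-u)x+uK^N$ is feasible at margin $\kappa'$, for a constant $u>0$. By (2), this set has measure at least $u^{\vartheta N}$. Since $s(\alpha,\kappa')=-\infty$, part 1 of Theorem 2 shows that this event has vanishing probability. Hence $\kappa_N\to\kappa_\star$.

The limit $\kappa_\star$ is non-increasing in $\alpha$, so only countably many values are taken on an interval of positive length. For any other $\kappa$, take $\alpha_c(\kappa)=\sup\{\alpha:\kappa_\star(\alpha)>\kappa\}$, with $\sup\emptyset=0$. ∎

### 3.2 The sparse perceptron

Let $V=0$ and $\varphi(x)=g\cdot x$, where $g$ is uniform on $\{-1,1\}^p$. Then $Z_N$ is the Gardner volume of a perceptron with bounded weights, $p$-sparse patterns and random labels.

**Proposition 9.** *We have $\kappa_{\rm loc}=p-2$. Thus $N^{-1}\log Z_N\to s(\alpha,\kappa)$ in probability for every $\alpha>0$ and $\kappa\ne p-2$. If $\kappa=p-2$ and $\alpha p(p-1)<1$, there is no deterministic limit.*

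*Proof.* Considering the worst signs shows that a non-empty interval $[-l,u]\subseteq K$ is consistent if and only if $(p-1)\min\{l,u\}-\max\{l,u\}\ge\kappa$. The left side is at most $p-2$, with equality for $K$. This identifies $\kappa_{\rm loc}$.

Let $\kappa=p-2$, and put $u_{ai}=(1-g_{ai}x_i)/2\in[0,1]$. Constraint $a$ reads $\sum_{i\in\partial a}u_{ai}\le1$. Suppose that two constraints $a,b$ share two variables $i,j$, with opposite signs on both. They imply
$$u_{ai}+u_{aj}\le1,\qquad(1-u_{ai})+(1-u_{aj})\le1.$$
Then $P_N$ lies in a hyperplane. The number of such pairs is asymptotically Poisson with positive mean, so $\liminf\mathbb P(Z_N=0)>0$.

When $\alpha p(p-1)<1$, the incidence graph is subcritical. It is a forest with probability bounded away from zero, and the sum of its squared component sizes has expectation $O(N)$.

On a tree with $n$ variables, set the root to $0$. We assign the other variables so that $|x_i|=1-p^{-d}$ at depth $d$. A variable at depth $d$ contributes at most $1-p^{-d}/2$ to each child constraint. Choose its $p-1$ children there to contribute $p^{-d-1}/2$ each. The total is then at most $1-p^{-d-1}/2$.

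This assignment remains feasible when each coordinate moves by at most $p^{-n-1}$. The solution set of the tree therefore has measure at least $p^{-n(n+1)}$. By Markov's inequality, $\liminf\mathbb P(Z_N\ge e^{-cN})>0$ for a large constant $c$. Together with the previous bound, this rules out every deterministic limit. ∎

The feasibility thresholds are non-trivial. If $\alpha p(p-1)<1$, then with high probability every component has at most one cycle, and Lemma 3 gives $\kappa_\star(\alpha)=p-2$. If $\alpha>2$, the counting bound of Cover (1965) rules out strict separation, so $\kappa_\star(\alpha)=0$. For $0<\kappa<p-2$, the threshold in Corollary 8 thus lies between $1/(p(p-1))$ and $2$.

### 3.3 Further models

**Regression with a uniform tolerance.** Let $\varphi(x)=-|g\cdot x-Y|$, where $(g,Y)$ has any bounded law. Then $-\kappa_N$ is the smallest achievable worst-case training error, and it converges by Corollary 8. The volume of the predictors that fit all examples within a given tolerance has rate (3), for every tolerance except at most one.

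**The continuous hard-core model.** After rescaling, the model of Gamarnik and Ramanan (2019) has $p=2$, $C=\{x_1+x_2\le0\}$ and linear $V$. The interval $\{-1\}$ is strictly consistent. Theorem 2 gives its limiting log-volume at every average degree, beyond the range treated by Biswas, Chen and Sen (2024).

## 4 Discussion

For sparse convex constraints, the penalised model determines the exact volume whenever the constraints are strictly consistent. The counterexample shows what can go wrong otherwise: a single short cycle, which has no effect on the penalised free energy, can reduce the volume to zero.

Three questions remain. First, we do not classify the borderline laws. They include Gaussian patterns at margin exactly zero, where we obtain only the upper bound. Second, our formula is a limit of Bethe values, and we have not shown that it is the Bethe value of a fixed point of the recursion with hard constraints. Third, removing the countable set of exceptional margins in Corollary 8 would require strict monotonicity of $\kappa_\star$ in the relevant range.

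## References

- Aizenman, M., Sims, R. and Starr, S. (2003). Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68.
- Aldous, D. and Bandyopadhyay, A. (2005). A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15.
- Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. *Electron. J. Probab.* 12.
- Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41.
- Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Bayati, M., Gamarnik, D. and Tetali, P. (2013). Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41.
- Biswas, R., Chen, W.-K. and Sen, A. (2023). Free energy of a diluted spin glass model with quadratic Hamiltonian. *Ann. Probab.* 51. arXiv:2201.09918.
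- Biswas, R., Chen, W.-K. and Sen, A. (2024). On the replica symmetric solution in general diluted spin glasses. arXiv:2410.15599.
- Camilli, F., Contucci, P. and Mingione, E. (2026). The replica-symmetric formula for the Shcherbina–Tirozzi model. arXiv:2612.04291.
- Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.
- Funaki, T. and Spohn, H. (1997). Motion by mean curvature from the Ginzburg–Landau $\nabla\phi$ interface model. *Comm. Math. Phys.* 185.
- Gamarnik, D. (2004). Linear phase transition in random linear constraint satisfaction problems. *Probab. Theory Related Fields* 129.
- Gamarnik, D. and Ramanan, K. (2019). Uniqueness of Gibbs measures for continuous hardcore models. *Ann. Probab.* 47.
- Gardner, E. (1988). The space of interactions in neural network models. *J. Phys. A* 21.
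- Mackworth, A. (1977). Consistency in networks of relations. *Artificial Intelligence* 8.
- Márquez-Carreras, D., Rovira, C. and Tindel, S. (2006). A diluted version of the perceptron model. arXiv:math/0603162.
- OpenAI (2026). The Mézard–Parisi formula for diluted spin glasses. Preprint, github.com/openai/math.
- Panchenko, D. (2026). The Mézard–Parisi formula. arXiv:2610.39545.
- Shcherbina, M. and Tirozzi, B. (2003). Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234.
- Talagrand, M. (2011). *Mean Field Models for Spin Glasses, Volume I*. Springer.

## A The penalised model

We prove Proposition 1. Throughout, $\beta$ is fixed, and implicit constants may depend on $\alpha,\beta,p,V$. Each penalty is convex, has a $2\beta$-Lipschitz gradient, and takes values in $[0,4p\beta]$ on $K^p$.

### A.1 Uniqueness of the fixed point

We adapt the coupling argument of Funaki and Spohn (1997) for convex lattice models. Mass transport takes the place of translation invariance.

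A random marked tree $\omega$, rooted at a variable $o$, is *unimodular* if
$$
\mathbb E\sum_vf(\omega,o,v)=\mathbb E\sum_vf(\omega,v,o) \tag{8}
$$
for every non-negative, measurable, isomorphism-invariant $f$, where the sums run over variables. It suffices to check (8) for $f$ supported on pairs that share a constraint (Aldous and Lyons, 2007, Proposition 2.2). Taking conditional expectations of $f$ shows that unimodularity is preserved when new marks are drawn from a conditional law that does not depend on the position of the root.

**Gibbs measures on the tree.** Let $\mathbb T$ be the random tree in which each variable has Poisson$(\alpha p)$ child constraints. Each constraint has $p-1$ child variables, an independent penalty, and a uniform ordering of its $p$ variables.

Let $Q$ be a fixed point. By Kolmogorov's extension theorem, we can attach to each variable $v$ a measure $\mu_v$ with law $Q$, obtained from those of its children by the cavity recursion. The marked subtrees of the root's children are independent copies of the whole (Aldous and Bandyopadhyay, 2005). Given a second fixed point $Q'$, attach measures $\mu'_v$ in the same way, conditionally independently given $\mathbb T$. Both conditional laws factorise over the subtrees, so the doubly marked subtrees are again independent copies of the whole.

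Regard $\mu_v$ as the message from $v$ to its parent constraint. Working outwards from the root, complete these messages to a solution of
$$
m_{a\to v}(x_v)=\int e^{-U_a}\prod_{u\in\partial a\setminus v}\mu_{u\to a}(dx_u),\qquad
\mu_{v\to a}\propto\eta_\beta\prod_{b\ni v,\,b\ne a}m_{b\to v}. \tag{9}
$$
Do the same for the second family, and let $\omega$ be the tree with both sets of messages.

By the Mecke formula, the tree seen from a constraint $a$ at the root consists of that constraint joined to $p$ independent copies of the marked tree. The root is uniform among the $p$ variables of $a$. Those messages that point away from $a$ are determined by (9). This description is symmetric in the $p$ variables, so $\omega$ is unimodular.

For a finite subtree with constraints $A$ and variables $W$, consider the law on $K^W$ proportional to
$$
\prod_{a\in A}e^{-U_a}\prod_{v\in W}\Big(\eta_\beta(dx_v)\prod_{b\ni v,\,b\notin A}m_{b\to v}(x_v)\Big).
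$$
By (9), these laws are the marginals of a measure $\nu_\omega$ on assignments of $\mathbb T$. Its definition does not involve the root, and its marginal at $o$ is $\mu_o$. Given all other coordinates, $x_v$ has density on $K$ proportional to $e^{-G_v(x)}$, where
$$G_v(x)=V(x_v)+\frac{x_v^2}{2\beta}+\sum_{a\ni v}U_a(x).$$
The second family gives a measure $\nu'_\omega$ with the same conditional densities and root marginal $\mu'_o$.

**Contraction.** A *coupling* is a unimodular law of $(\omega,x,y)$ under which $x$ and $y$ have conditional laws $\nu_\omega$ and $\nu'_\omega$ given $\omega$. Conditionally independent samples give one example. Put $\Delta=x_o-y_o$, and let $c_\star$ be the infimum of $\mathbb E\Delta^2$ over couplings.

Write $h(a,v)=(x_v-y_v)(\partial_vU_a(x)-\partial_vU_a(y))$, which is bounded. By (8) and the convexity of $U_a$,
$$\mathbb E\sum_{a\ni o}h(a,o)=\frac1p\,\mathbb E\sum_{a\ni o}\sum_{v\in\partial a}h(a,v)\ge0.$$
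Since $V$ is also convex, every coupling satisfies
$$
\mathbb E\big[\Delta\,(\partial_oG_o(x)-\partial_oG_o(y))\big]\ge\beta^{-1}\mathbb E\Delta^2. \tag{10}
$$

We now improve a given coupling by a Metropolis step of size $\varepsilon\in(0,1)$. Activate each variable independently with probability $\varepsilon$, and select those active variables that have no active neighbour. At each selected $v$, draw a uniform sign $\xi$ and a uniform $u\in[0,1]$. Replace $x_v$ by $x_v+\varepsilon\xi$ if this value lies in $K$ and
$$u\le\exp\big(G_v(x)-G_v(x+\varepsilon\xi e_v)\big).$$
Apply the same rule to $y$, with the same $\xi$ and $u$. Selected variables share no constraint, so the step preserves $\nu_\omega$ and $\nu'_\omega$. It does not involve the root, so the result is again a coupling.

Suppose that $o$ is selected, and let $d$ be its number of constraints. The acceptance probability for $x$ is $A_x(\xi)=\chi_x(\xi)\psi_x(\xi)$, where $\chi_x(\xi)=\mathbf 1\{x_o+\varepsilon\xi\in K\}$ and
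$$
\psi_x(\xi)=1\wedge e^{G_o(x)-G_o(x+\varepsilon\xi e_o)}=1-\varepsilon(\xi\,\partial_oG_o(x))_++O(\varepsilon^2(1+d)^2).
$$
The conditional expected change in $\Delta^2$ is
$$
\sum_{\xi=\pm1}\Big(\varepsilon\xi\Delta\,(A_x-A_y)+\frac{\varepsilon^2}2|A_x-A_y|\Big).
$$
Write $A_x-A_y=(\chi_x-\chi_y)\psi_x+\chi_y(\psi_x-\psi_y)$. Since $K$ is an interval, $\xi\Delta(\chi_x-\chi_y)\le0$. Let $E$ be the event that $x_o$ or $y_o$ is within $\varepsilon$ of an endpoint of $K$. The expected change is then at most
$$
-\varepsilon^2\Delta\,(\partial_oG_o(x)-\partial_oG_o(y))+O\big(\varepsilon^2(1+d)^2(\varepsilon+\mathbf 1_E)\big).
$$

The root is selected with probability $\varepsilon(1-\varepsilon)^{(p-1)d}=\varepsilon(1+O(\varepsilon d))$, and $d$ is Poisson. The laws of $x_o$ and $y_o$ are fixed and have densities, so $\mathbb P(E)\to0$ as $\varepsilon\to0$, uniformly over couplings. Taking expectations, using (10), and passing to the infimum gives
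$$
c_\star\le(1-\varepsilon^3/\beta)\,c_\star+o(\varepsilon^3).
$$
Hence $c_\star=0$. The quadratic Wasserstein distance satisfies $\mathbb E\,\mathbb W_2^2(\mu_o,\mu'_o)\le c_\star$, so $\mu_o=\mu_o'$ almost surely and $Q=Q'$.

### A.2 Existence and the free energy

This part follows the cavity method of Talagrand (2011, Section 6.7), in the form given by Aizenman, Sims and Starr (2003). We use two standard inequalities (see Bakry, Gentil and Ledoux, 2014). If $\nu\propto e^{-H}$ is a probability measure on a convex set and $H-|x|^2/(2\beta)$ is convex, then
$$
\operatorname{Var}_\nu f\le\beta\int|\nabla f|^2d\nu,\qquad \mathbb W_2^2(\nu',\nu)\le2\beta\,\mathrm{KL}(\nu'\,\|\,\nu). \tag{11}
$$

Consider a reduced system with $N$ variables and Poisson$(\alpha(N+1-p))$ constraints. Adding one variable with $D\sim\mathrm{Poisson}(\alpha p)$ constraints gives the system of size $N+1$. Adding instead Poisson$(\alpha(p-1))$ constraints gives the system of size $N$. Let $\nu^-$ be the penalised Gibbs measure of the reduced system, let $\nu_i^-$ be its marginals, and put $Q_N^-=N^{-1}\sum_i\delta_{\nu^-_i}$.

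**Asymptotic independence.** Let $g$ be bounded and $f$ be $1$-Lipschitz, and put $c_j=\operatorname{Cov}_{\nu^-}(g,f(x_j))$. By (11),
$$
|c|^2=\operatorname{Cov}_{\nu^-}\Big(g,\sum_jc_jf(x_j)\Big)\le\sqrt{\beta\operatorname{Var}_{\nu^-}g}\;|c|.
$$
So the average of $|c_j|$ is $O(\|g\|_\infty N^{-1/2})$. Let $i_1,\dots,i_k$ be independent uniform indices. Induction on $k$ for products of Lipschitz functions, followed by the Stone–Weierstrass theorem, gives
$$
\mathbb E\Big|\int h(x_{i_1},\dots,x_{i_k})\,d\nu^--\int h\,d(\nu^-_{i_1}\otimes\dots\otimes\nu^-_{i_k})\Big|\to0 \tag{12}
$$
for every continuous $h$ on $K^k$. Requiring some of the indices to be distinct changes their law by $o(1)$ in total variation.

**Convergence of the marginals.** Let $\nu_i$ be the marginals of the system of size $N+1$, and let $Q_{N+1}$ be their empirical law. The Gibbs measure of this system has relative entropy at most $4p\beta D$ with respect to the product of $\nu^-$ and normalised $\eta_\beta$. By (11),
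$$\sum_{i\le N}\mathbb W_2^2(\nu_i,\nu^-_i)\le8p\beta^2D.$$
Hence the distance between $Q_{N+1}$ and $Q_N^-$ tends to zero in probability, in any metric for weak convergence.

These empirical laws lie in a compact space. Take a subsequence along which $Q_N^-$ converges in distribution to a random $Q$. By (12) and the continuity of the cavity recursion, $(Q_{N+1},\nu_{N+1})$ converges in distribution to a pair $(Q,\mu)$ in which $\mu$ has conditional law $T_\beta(Q)$ given $Q$.

By exchangeability of the variables, the conditional law of $\nu_{N+1}$ given $Q_{N+1}$ is $Q_{N+1}$. This property passes to the limit, so $T_\beta(Q)=Q$ almost surely. A fixed point $Q_\beta$ therefore exists. By uniqueness, $Q_N^-\to Q_\beta$ in probability along the whole sequence.

**The free energy.** Write $\mathbb E\log Z_{N+1,\beta}-\mathbb E\log Z_{N,\beta}$ as the difference of the two increments from the reduced system. Each increment is bounded by a constant times one plus its number of new constraints. By (12) and dominated convergence, their expectations converge to the two terms of $\mathcal B_\beta(Q_\beta)$. Averaging over $N$ gives $N^{-1}\mathbb E\log Z_{N,\beta}\to s_\beta$.

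Adding one constraint changes $\log Z_{N,\beta}$ by at most $4p\beta$. The Poincaré inequality for Poisson processes therefore gives $\operatorname{Var}\log Z_{N,\beta}\le16p^2\beta^2\alpha N$, and the convergence holds in $L^2$. ∎
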